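# Approximation Limits for Decentralized Detection with a Quorum

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study the design of rules for $N$ detectors which maximize the probability that at least $t\ge2$ of them name the true hypothesis. The number of hypotheses is unrestricted. Let $L=(1-1/t)\ln N$. We show that, as $N\to\infty$, randomized rounding of a linear relaxation achieves a fraction $(1-o(1))/(t+L)$ of the optimal value. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time method guarantees more than $(1+o(1))/\max\{t,L\}$. Under these assumptions the best ratio for a quorum of two is therefore asymptotic to $2/\ln N$, although a quorum of one admits a constant ratio. The logarithmic loss requires dependent observations: for fixed $N$ and conditionally independent observations, the ratio $1/(t+1)$ is achievable.

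## 1 Introduction

In decentralized detection, several detectors each guess an unknown hypothesis from a private observation. Cogill and Lall [3] treated this as a team decision problem and proposed a linear programming relaxation for it. For two decision makers with $M$ actions each, they proved that the relaxation yields policies within a factor $1/M$ of optimal. They illustrated their framework with two objectives: that all detectors be correct, and that at least one be correct.

For these objectives, the factor $1/M$ is also obtained by always naming the most probable hypothesis. This raises the question of what the relaxation can really guarantee for detection, and whether another efficient method can do better.

Here we address this question for the family that joins the two objectives, in which at least $t$ out of $N$ detectors must be correct. For $t=1$ a constant ratio is easy to obtain. Our main result is that, under the Unique Games Conjecture, requiring a second correct detector makes it NP-hard to avoid losing a factor of order $\ln N$. We also give a rounding method whose guarantee does not depend on $M$. As $N\to\infty$, the guarantee and the hardness bounds have the same leading constant whenever $t/\ln N$ tends to zero or to infinity. In between, they differ by a factor of at most $2+o(1)$.

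## 2 Previous work

Related work falls into three groups: general complexity results, the two extreme quorums, and the sources of our techniques.

Decentralized detection goes back to Tenney and Sandell [19], and its NP-hardness to Tsitsiklis and Athans [20]. For two decision makers and arbitrary nonnegative rewards, semidefinite programming improves $1/M$ to order $(\log M)/M$, which is the best possible order under the Unique Games Conjecture [12, 13]. Under the same conjecture, Raghavendra [18] shows that a semidefinite relaxation is optimal for each fixed constraint satisfaction problem. That theorem does not give the value of the ratio.

The case $t=1$ is a coverage problem with ratio at least $1-1/e$. The case $t=N$ is the classical form of local simultaneous state discrimination [15], and is a special case of maximum edge-colored clustering [4]. There, rounding with shared exponential clocks [2, 9, 14] gives the ratio $1/N$ by a standard calculation. Our subject is the range between these endpoints. We know of no earlier logarithmic lower bound or matching guarantee in that range.

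Several of our tools are borrowed. Superposing many scales to obtain a logarithmic gap is familiar from unique coverage [5]. Lemma 2 is a form of Haldane's inverse sampling identity [10]. Our reduction follows the framework of [12] and uses the noise stability theorem of [16]. Our rounding adds to exponential clocks a second stage that resembles priority sampling [6]. The auxiliary limit of $1/t$, which we need for large quorums, is a short consequence of Feige's coverage theorem [8] in the form proved in [7].

## 3 Motivating example

The following informal example shows where the logarithm comes from. A plant can suffer any of a very large number of faults, and a fault is inspected only if two sensors name it. Each fault is noticed by some number $s$ of sensors, and no sensor knows $s$. A sensor that notices the fault narrows it down to a list of $d\ge s$ candidates, the other $d-1$ being random.

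The sensors can coordinate by agreeing on a watch list, large enough that a typical candidate list contains about $k$ watched faults. Each sensor then names one of its watched candidates at random. The probability of success is roughly
$$\frac kd\,\Pr\{\mathrm{Bin}(s,1/k)\ge2\}.$$
This is about $k/d$ when $k\ll s$, and about $s^2/(2kd)$ when $k\gg s$. It reaches order $s/d$ only when $k$ is comparable to $s$.

The relaxation does not have to choose $k$, and obtains about $s/(2d)$ for every $s$ at once. Since $s$ can range over about $\ln N$ scales, we should expect a logarithmic gap. Section 4.2 proves this for all policies, and Section 4.3 turns the gap into a limit on efficient algorithms.

## 4 Main results

### 4.1 Formulation and complexity

Fix integers $2\le t\le N$, and write $[M]=\{1,\dots,M\}$.

QUORUM DETECTION PROBLEM: *Given finite sets $Y_1,\dots,Y_N$ and a rational probability mass function $p(h,y)$ on $[M]\times Y_1\times\dots\times Y_N$, find policies $\gamma_i:Y_i\to[M]$ which maximize*
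$$J(\gamma)=\Pr_{(H,y)\sim p}\{\gamma_i(y_i)=H\text{ for at least }t\text{ indices }i\}.$$

The input lists the nonzero entries of $p$, and $M$ is part of the input. Let $J^*$ be the optimal value. Let $\alpha(t,N)$ be the supremum of all $\alpha$ for which some randomized polynomial-time algorithm has $\mathbb E J(\gamma)\ge\alpha J^*$ on every instance. We describe algorithms using real random variables. Since $J^*\ge1/M$, sampling them to polynomial precision has a negligible effect.

A *unique game* consists of a biregular bipartite graph with sides $U,V$, a label set $\Sigma$, and a permutation $\pi_{uv}$ of $\Sigma$ for each edge. A labeling $\sigma$ satisfies the edge $uv$ if $\pi_{uv}(\sigma(v))=\sigma(u)$. The Unique Games Conjecture (UGC) [11] states that for every $\zeta>0$ there is a $\Sigma$ for which the following two cases are NP-hard to distinguish:

- some labeling satisfies at least a fraction $1-\zeta$ of the edges;
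- no labeling satisfies more than a fraction $\zeta$.

A proof has been announced in [17]. We keep the statement as an explicit hypothesis.

**Theorem 1.** *Let $L=(1-1/t)\ln N$. As $N\to\infty$, uniformly over $2\le t\le N$,*
$$\frac{1-o(1)}{t+L}\;\le\;\alpha(t,N)\;\le\;\frac{1+o(1)}{\max\{t,L\}}.$$
*The first inequality is unconditional. The second assumes UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

The first inequality follows from Theorem 5. The second follows from Theorems 4 and 6(a) when $t\le(\ln N)^2$, and from Theorem 6(a) alone when $t$ is larger.

### 4.2 A relaxation and its gap

We extend the relaxation of [3] to $N$ detectors as follows. For each observation vector $y$, it chooses a distribution $K_y$ on decision vectors $u\in[M]^N$, whose $i$th marginal may depend only on $y_i$:
$$
\begin{array}{ll}
\text{maximize:}&\sum_{h,y}p(h,y)\sum_{u:\,|\{i:u_i=h\}|\ge t}K_{yu}\\[2pt]
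\text{subject to:}&\sum_{u:\,u_i=h}K_{yu}=K^i_{y_ih}\quad\text{for all }i,y,h\\[2pt]
&K^i\mathbf 1=\mathbf 1,\quad K\ge0.
\end{array}\tag{1}
$$
Let $z_{hy}$ denote the inner sum in the objective. The $K_y$-probability that $h$ has a quorum containing detector $i$ is at most $\min\{K^i_{y_ih},z_{hy}\}$. Summing over $i$ shows that every solution of (1) gives a solution of equal value to
$$
\begin{array}{ll}
\text{maximize:}&\sum_{h,y}p(h,y)z_{hy}\\[2pt]
\text{subject to:}&\sum_i\min\{K^i_{y_ih},z_{hy}\}\ge t\,z_{hy}\quad\text{whenever }p(h,y)>0\\[2pt]
&K^i\mathbf 1=\mathbf 1,\quad K^i\ge0,\quad 0\le z\le1.
\end{array}\tag{2}
$$
With an auxiliary variable for each minimum, (2) is a linear program of polynomial size, even when $N$ is part of the input. Both programs bound $J^*$ from above.

If $t$ were 1, sampling each decision independently from $K^i$ would succeed on $(h,y)$ with probability at least $1-e^{-z_{hy}}\ge(1-1/e)z_{hy}$. The next lemma is the reason that $t\ge2$ is different. Put
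$$\omega_s=\frac1{s(s-1)}.$$

**Lemma 2.** *If $Z_1,\dots,Z_n$ are exchangeable $0$–$1$ random variables and $t\ge2$, then*
$$\sum_{s=2}^n\omega_s\Pr\{Z_1+\dots+Z_s\ge t\}\le\frac{\mathbb EZ_1}{t-1}.$$

**Proof:** Let $\tau$ be the position of the $t$th one, with $\tau=\infty$ if there is none. The weights telescope, so the left side is at most $\mathbb E[1/(\tau-1)]$. Given $\tau=s\le n$, the first $s-1$ variables are exchangeable and contain exactly $t-1$ ones. Hence $\mathbb E[Z_1\mid\tau=s]=(t-1)/(s-1)$, and so $\mathbb EZ_1\ge(t-1)\,\mathbb E[1/(\tau-1)]$. ■

**Theorem 3.** *For all $2\le t\le N$, the supremum over instances of the ratio between the value of (1) and $J^*$ is at least*
$$\Big(1-\frac1t\Big)\sum_{j=t-1}^{N-1}\frac1j.$$

**Proof:** Let $\Omega=\sum_{s=t}^N\omega_s$. Draw $H$ uniformly from $[M]$. For each detector, independently draw a *list*, which is a uniform $N$-element subset of $[M]$ containing $H$. Order the detectors at random, and draw $s\in\{t,\dots,N\}$ with probability $\omega_s/\Omega$. The first $s$ detectors observe their lists, and the others observe a blank symbol $\bot$.

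Fix any policies. Let $Z_j$ indicate that the $j$th detector in the order would answer $H$ if shown its list. These variables are exchangeable. Given one list, $H$ is uniform on it, so $\mathbb EZ_1\le1/N$. The probability that $H=\gamma_i(\bot)$ for some $i$ is at most $N/M$. Lemma 2 gives
$$J^*\le\frac1{\Omega N(t-1)}+\frac NM.\tag{3}$$

For (1), let $K^i$ be uniform on the observed list, and arbitrary at $\bot$. Suppose that $y$ contains $s\ge t$ lists, with exactly one element $h$ common to all of them. Define $K_y$ as follows. With probability $s/(tN)$, a uniformly chosen set of $t$ list holders answers $h$. Every list holder not so chosen answers a uniform element of its list other than $h$. The remaining detectors follow $K^i$. Each list holder answers $h$ with probability $1/N$, so the marginals are correct. For all other $y$, let $K_y$ be the product of its marginals.

As $M\to\infty$, the probability that $H$ is the only common element tends to one. The value of (1) is therefore at least
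$$\sum_{s=t}^N\frac{\omega_s}{\Omega}\,\frac{s}{tN}-o(1)=\frac1{\Omega Nt}\sum_{s=t}^N\frac1{s-1}-o(1).$$
Comparing this with (3) proves the theorem. ■

### 4.3 A limit on all efficient methods

We now hide a good policy inside the preceding example. A solution to a unique game will tell each detector which entry of its list to name.

For $f:\mathbb Z_d^\Sigma\to[0,1]$, under the uniform measure, define
$$\mathrm{Inf}^{\le D}_\ell(f)=\sum|\hat f(\chi)|^2,$$
where the sum is over characters $\chi$ that involve coordinate $\ell$ and at most $D$ coordinates in all. These influences are convex in $f$, are each at most 1, and sum over $\ell$ to at most $D$. An *$\eta$-noisy copy* of $x$ is obtained by resampling each coordinate independently with probability $\eta$. Let $\mathcal N_\eta f(x)$ be the mean of $f$ on such a copy.

We use the following consequence of [16, Theorem 4.4]. For every $d\ge2$, $\eta\in(0,1)$ and $\xi>0$ there are $D$ and $\delta>0$, independent of $\Sigma$, such that
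$$\max_\ell\mathrm{Inf}_\ell^{\le D}(f)\le\delta\quad\Longrightarrow\quad\mathbb E(\mathcal N_\eta f)^2\le(\mathbb Ef)^{1+\eta}+\xi.\tag{4}$$
Indeed, that theorem bounds $\mathbb E(\mathcal N_\eta f)^2$, up to $\xi$, by the noise stability at correlation $\rho=(1-\eta)^2$ of a Gaussian half-line of measure $\mathbb Ef$. Gaussian hypercontractivity bounds this stability by $(\mathbb Ef)^{2/(1+\rho)}$, and $2/(1+\rho)\ge1+\eta$.

**Theorem 4.** *Assume UGC. For all sufficiently large $N$ and all $2\le t\le(\ln N)^2$, it is NP-hard to approximate $J^*$ within a ratio*
$$(1+o(1))\,\frac{t}{(t-1)\ln N},$$
*even when $M=N^7$. The $o(1)$ term depends only on $N$.*

**Proof:** Set
$$d=N^2,\qquad M=N^7,\qquad \eta=\frac1{\lceil(\ln N)^{1/4}\rceil},\qquad g=t+\lfloor t\sqrt\eta\rfloor,\qquad n=\lfloor N/g\rfloor,$$
$$\mu_0=e^{-\sqrt{\ln N}},\qquad s_0=\lceil\mu_0^{-2}\rceil+1,\qquad\Omega=\sum_{s=s_0}^n\omega_s\le\mu_0^2.$$
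Take $D,\delta$ from (4) with $\xi=N^{-3}$. Choose $\zeta\le N^{-3}$ so small that $4D\zeta/\delta^2\le N^{-3}$, and take a unique game with this $\zeta$.

*The instance.* Generate the hypothesis and the observations as follows.

1. Draw $H\in[M]$ and $u\in U$ uniformly. Order the detectors at random, and divide the first $gn$ of them into consecutive groups $G_1,\dots,G_n$ of size $g$.
2. For each group $G_j$, draw an independent uniform $x^j\in\mathbb Z_d^\Sigma$.
3. Independently for each $i\in G_j$, draw:
   - a uniform neighbor $v_i$ of $u$;
   - an $\eta$-noisy copy $\tilde x_i$ of $x^j\circ\pi_{uv_i}$;
   - a uniform $b_i\in\mathbb Z_d$;
   - a uniform map $\nu_i:\mathbb Z_d\to[M]$ subject to $\nu_i(b_i)=H$.

   The *signal* of detector $i$ is $(v_i,\tilde x_i+b_i\mathbf 1,\nu_i)$.
4. Independently draw $s\in\{s_0,\dots,n\}$ with probability $\omega_s/\Omega$. Members of $G_1,\dots,G_s$ observe their signals. All other detectors observe $\bot$.

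For fixed $N$, this distribution can be listed in polynomial time.

*Nearly satisfiable games.* Suppose that $\sigma$ satisfies at least a fraction $1-\zeta$ of the edges. Let every detector answer $\nu(x_{\sigma(v)})$ on the signal $(v,x,\nu)$.

Let $A_j$ be the event that $x^j_{\sigma(u)}=0$ and that this coordinate escapes resampling for at least $t$ members of $G_j$. These events are independent, each of probability $\kappa/d$. By Markov's inequality,
$$1-\kappa=\Pr\{\mathrm{Bin}(g,\eta)\ge g-t+1\}\le\frac{g\eta}{t\sqrt\eta}\le2\sqrt\eta.$$
All edges $uv_i$ are satisfied except with probability $N\zeta$. When they are, any $A_j$ with $j\le s$ makes at least $t$ detectors answer $\nu_i(b_i)=H$. Given $s$, the probability of success is thus at least
$$1-(1-\kappa/d)^s-N\zeta\;\ge\;(1-1/N)\,s\kappa/d-N\zeta.$$
Since $n/s_0=N^{1-o(1)}$, we obtain
$$\Omega d\,J^*\ge\kappa\Big(1-\frac1N\Big)\sum_{s=s_0}^n\frac1{s-1}-1=(1-o(1))\ln N.\tag{5}$$

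*Games of value at most $\zeta$.* Fix any policies. Call a member of a group *right* if it would answer $H$ on its signal. Success requires one of three events:

- (i) $H=\gamma_i(\bot)$ for some $i$;
- (ii) at least $t$ of the groups $G_1,\dots,G_s$ contain a right detector;
- (iii) one of the groups $G_1,\dots,G_s$ contains two right detectors.

Event (i) has probability at most $N/M$.

For (ii), consider one signal by itself. The map $\nu_i$ is uniform, $b_i$ is independent of the whole signal, and $H=\nu_i(b_i)$. The map is injective except with probability $d^2/M$. Hence the detector in a given position is right with probability
$$q\le\frac1d+\frac{d^2}M=\frac{1+1/N}{d}.$$
The groups are exchangeable, so Lemma 2 gives
$$\Omega\Pr\{\text{(ii)}\}\le\frac{gq}{t-1}.\tag{6}$$

For (iii), define for $v\in V$, $u\in U$ and $h\in[M]$
$$f_{v,h}(x)=\frac1N\sum_{i=1}^N\Pr_{b,\nu}\{\gamma_i(v,x+b\mathbf1,\nu)=h\mid\nu(b)=h\},$$
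$$f_{u,h}(x)=\mathbb E_{v\sim u}\,f_{v,h}(x\circ\pi_{uv}).$$
Put $\mu_{u,h}=\mathbb Ef_{u,h}$, so that $\mathbb E_{u,h}\,\mu_{u,h}=q$. Call $(u,h)$ *bad* if $\mathrm{Inf}^{\le D}_\ell(f_{u,h})>\delta$ for some $\ell$.

We first show that bad pairs are rare. Fix $h$, and give each $u$ for which $(u,h)$ is bad such a label $\ell$. By convexity, at least a fraction $\delta/2$ of its neighbors $v$ have influence at least $\delta/2$ for $f_{v,h}$ at coordinate $\pi_{uv}^{-1}(\ell)$. Each $f_{v,h}$ has at most $2D/\delta$ coordinates with influence this large. Label $v$ by a random one of them, if there are any. The expected fraction of satisfied edges is at least $\Pr_u\{(u,h)\text{ is bad}\}\,\delta^2/(4D)$. Therefore $(u,H)$ is bad with probability at most $4D\zeta/\delta^2\le N^{-3}$.

Now condition on a pair $(u,h)$ which is not bad, and write $\mu=\mu_{u,h}$. Given $x^j$ and the identities of the detectors, the signals in $G_j$ are independent. Two given positions hold a uniform pair of distinct detectors. Both are therefore right with probability at most
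$$\frac N{N-1}\,\mathbb E(\mathcal N_\eta f_{u,h})^2\le2(\mu^{1+\eta}+\xi).$$
A union bound over groups and pairs of positions, together with $\sum_{s=s_0}^ns\,\omega_s\le\ln N$, gives
$$\Omega\Pr\{\text{(iii)}\mid u,h\}\le\min\big\{\mu_0^2,\;g^2(\mu^{1+\eta}+\xi)\ln N\big\}.$$
Use the first bound when $\mu\ge\mu_0$, and the second when $\mu<\mu_0$. In both cases the result is at most
$$\big(\mu_0+g^2\mu_0^\eta\ln N\big)\mu+g^2\xi\ln N.$$
Since $g\le2(\ln N)^2$ and $\mu_0^\eta\le\exp(-\tfrac12(\ln N)^{1/4})$, the coefficient of $\mu$ is $o(1)$ and the last term is $o(1/d)$. Averaging over $(u,h)$, including the bad pairs, gives $\Omega\Pr\{\text{(iii)}\}=o(1/d)$.

Combining this with (6) and the bound for (i), and using $g\le(1+\sqrt\eta)t$, we obtain
$$\Omega d\,J^*\le(1+o(1))\frac t{t-1}.\tag{7}$$
The gap between (5) and (7) proves the theorem. ■

### 4.4 Matching suboptimality bounds

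The example suggests what a good rounding method must do. It must coordinate the detectors closely when few of them can be correct, and it must also serve every scale $s$. For large $N$, set
$$\varepsilon=(\ln N)^{-1/5},\qquad c=1-2\varepsilon,\qquad a=\frac{c}{1+\ln(N/\varepsilon^2)}.$$
Then $a\le\varepsilon^5$ and $a=(1-o(1))/\ln N$. Define the nonincreasing function
$$\varphi(r)=\begin{cases}a/\max\{r,\varepsilon^2\}&\text{if }0\le r\le N\\0&\text{if }r>N.\end{cases}$$
It satisfies
$$\varphi\le\varepsilon^3,\qquad\int_0^\infty\varphi=1-2\varepsilon,\qquad\int_0^\infty\varphi^2\le 2a^2/\varepsilon^2\le2\varepsilon^8.\tag{8}$$

**Algorithm 1.**

1. Solve (2). Draw independent exponential variables $T_h$ of mean one, for $h\in[M]$.
2. For each $i$ and $y_i$, compute $R_h=T_h/K^i_{y_ih}\in(0,\infty]$ for all $h$, and choose $\gamma_i(y_i)$ as follows.
   - If $\min_hR_h\le\varepsilon^2$, choose the minimizing $h$.
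   - Otherwise, if $\sum_h\varphi(R_h)\le1$, choose $h$ with probability $\varphi(R_h)$, using fresh randomness.
   - If no hypothesis has been chosen, choose one arbitrarily.

**Theorem 5.** *As $N\to\infty$, uniformly over $2\le t\le N$ and over all instances, the policies produced by Algorithm 1 satisfy*
$$\mathbb EJ(\gamma)\ge\frac{1-o(1)}{t+L}\sum_{h,y}p(h,y)z_{hy}\ge\frac{1-o(1)}{t+L}\,J^*.$$

**Proof:** Fix $(h,y)$ in the support of $p$ with $z=z_{hy}>0$. We show that at least $t$ detectors choose $h$ with probability at least $(1-o(1))z/(t+L)$. Write $R^i_{h'}=T_{h'}/K^i_{y_ih'}$, and define the *mass* of detector $i$ as $m_i=\min\{K^i_{y_ih}/z,1\}$. By (2), $\sum_im_i\ge t$.

*An auxiliary function.* Let $\Gamma_k$ be the average of $k$ independent exponential variables of mean one, and put
$$\psi(v)=\min_{1\le k\le t}\mathbb E\min\{v,1/\Gamma_k\}.$$
This function is nondecreasing and at most $v$. Moreover,
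$$\psi(v)\ge1-e^{-v}\ge\frac v{1+v},\qquad\lim_{v\to\infty}\psi(v)=\frac t{t-1}.\tag{9}$$
For the first bound, note that $\min\{v,1/x\}\ge v-v^2x/4$ for all $x>0$. For $v\le2$ this gives $\psi(v)\ge1-(1-v/2)^2\ge1-e^{-v}$. For $v\ge2$ we have $\psi(v)\ge\psi(2)\ge1$. The limit holds because $\mathbb E[1/\Gamma_k]=k/(k-1)$, which is infinite for $k=1$.

*The competing hypotheses.* Let $W_i=\min_{h'\ne h}R^i_{h'}$. Call detector $i$ *clear* if
$$W_i>\varepsilon^2\qquad\text{and}\qquad\sum_{h'\ne h}\varphi(R^i_{h'})\le1-\varepsilon.$$
For fixed $i$, the variables $R^i_{h'}$ are independent exponentials whose rates sum to at most one. Thus the first condition fails with probability at most $\varepsilon^2$. By (8), the sum in the second condition has mean at most $1-2\varepsilon$ and variance at most $2\varepsilon^8$. By Chebyshev's inequality, detector $i$ is clear except with probability at most $\varepsilon^2+2\varepsilon^6\le2\varepsilon^2$.

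Call detector $i$ *heavy* if $m_i\ge c$, *medium* if $\varepsilon^2\le m_i<c$, and *light* if $\varepsilon/N\le m_i<\varepsilon^2$. The other detectors have total mass at most $\varepsilon$. Let $A$ consist of all heavy detectors, or of any $t$ of them if there are more than $t$. Put $r=t-|A|$.

Let $\mathcal E$ be the event that the clear medium and clear light detectors have total mass at least $cr$. If $r=0$, this event is certain. If $r\ge1$, the medium and light detectors have total mass at least $r-\varepsilon\ge(1-\varepsilon)r$. By Markov's inequality, the share of this mass which is not clear exceeds $\varepsilon$ with probability at most $2\varepsilon$. Hence $\Pr\mathcal E\ge1-2\varepsilon$.

Also put
$$\Theta=\min\Big\{\varepsilon^{-1/2},\ \min_{i\in A}W_i/a\Big\}.$$
Both $\Theta$ and the indicator of $\mathcal E$ are nondecreasing functions of $(T_{h'})_{h'\ne h}$.

*The true hypothesis.* Fix the competing clocks so that $\mathcal E$ holds. Write $T_h=caz\theta$, and suppose that $0<\theta<\Theta$. Then $R^i_h\le ca\theta/m_i$, with equality for detectors that are not heavy. This has three consequences.

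- Every $i\in A$ chooses $h$, because $R^i_h\le a\theta<\min\{W_i,\varepsilon^2\}$.
- Every clear medium detector chooses $h$, because $R^i_h\le\varepsilon^{5/2}<\varepsilon^2<W_i$.
- Every clear light detector has $R^i_h\le N$. If $R^i_h\le\varepsilon^2$, it chooses $h$. Otherwise it passes the test $\sum\varphi\le1$, and chooses $h$ with probability at least $\varphi(R^i_h)=m_i/(c\theta)$.

In particular, the clear light detectors choose $h$ independently, with probabilities at least
$$p_i=m_i\min\{1/(c\theta),\,1/\varepsilon\}\le\varepsilon.$$

Let $k$ be $r$ minus the number of clear medium detectors. It does not depend on $\theta$. If $k\le0$, success is certain. Otherwise $1\le k\le t$, and it suffices that $k$ light detectors choose $h$. Since medium detectors have mass less than $c$, the clear light detectors have total mass at least $ck$. Thus $\sum p_i\ge k\min\{1/\theta,c/\varepsilon\}$.

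A sum of independent Bernoulli variables with means $p_i$ is within total variation distance $\max_ip_i$ of a Poisson variable with the same mean [1]. Also, $\Pr\{\mathrm{Poisson}(k\lambda)\ge k\}=\Pr\{\Gamma_k\le\lambda\}$. The probability of success is therefore at least
$$\Pr\big\{\Gamma_k\le\min\{1/\theta,c/\varepsilon\}\big\}-\varepsilon\;\ge\;\Pr\{1/\Gamma_k\ge\theta\}-3\varepsilon,$$
by Markov's inequality and $c\ge1/2$. Whether or not $k\le0$, the integral of the success probability over $0<\theta<\Theta$ is at least
$$\psi(\Theta)-3\varepsilon\Theta\ge(1-6\sqrt\varepsilon)\,\psi(\Theta).$$
Here we used (9) and $\Theta\le\varepsilon^{-1/2}$.

*Averaging.* On this interval the density of $\theta$ is at least $(1-\varepsilon)caz$. By Harris's inequality, nondecreasing functions of independent variables are nonnegatively correlated. Hence
$$\Pr\{\text{success}\}\ge(1-o(1))\,az\,\mathbb E[\mathbf 1_{\mathcal E}\,\psi(\Theta)]\ge(1-o(1))\,az\,\mathbb E\psi(\Theta).$$
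The variable $\min_{i\in A}W_i$ is exponential with rate $\sum_{h'\ne h}\max_{i\in A}K^i_{y_ih'}\le t$, and is infinite if $A$ is empty or this rate is zero. Let $X$ be exponential with rate $at$. It remains to show that
$$a\,\mathbb E\psi\big(\min\{X,\varepsilon^{-1/2}\}\big)\ge\frac{1-o(1)}{t+L}.\tag{10}$$

This statement involves only $t$ and $N$. To prove it uniformly, it suffices to consider sequences along which $t$ is constant or tends to infinity.

If $t$ is constant, then $X\to\infty$ in probability. By the limit in (9), the left side of (10) is asymptotic to $at/(t-1)$, and hence to $1/L$.

If $t\to\infty$, then $L\sim\ln N$. By the first bound in (9), the left side is at least
$$a\big(1-e^{-1/\sqrt\varepsilon}\big)\,\mathbb E\big[1-e^{-X}\big]=\frac{1-o(1)}{t+1/a}=\frac{1-o(1)}{t+L}.$$
This proves (10). ■

Theorems 3 and 5 also show, with no complexity assumption, that the worst-case gap of (1) is $(1+o(1))L$ when $2\le t=o(\ln N)$.

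### 4.5 Conditionally independent observations

In the instances of Theorems 3 and 4, the hidden scale $s$ makes the observations dependent even when $H$ is known. Some dependence is necessary for the logarithmic loss. Call the observations *conditionally independent* if $p(h,y)=p(h)\prod_ip_i(y_i|h)$.

**Theorem 6.** *Fix $2\le t\le N$, and consider instances with conditionally independent observations.*

*(a) It is NP-hard to approximate $J^*$ within any constant ratio greater than $1/t$.*

*(b) Every constant ratio less than $1/\big(t+\max\{0,1-t^2/N\}\big)$ is achieved in expectation by a randomized polynomial-time algorithm.*

Thus the ratio $1/(t+1)$ is achievable for every fixed $N$, and the two bounds meet when $N\le t^2$.

**Proof of (a):** Fix $0<\varepsilon<1/e$. We use [7, Proposition 3.2]. Given $k$ and sets $B_1,\dots,B_M$, each containing exactly a fraction $1/k$ of a finite universe, it is NP-hard to distinguish these cases:

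- some $k$ of the sets cover the universe;
- for every $\beta\le\ln(1/\varepsilon)$, any $\beta k$ of the sets cover at most a fraction $1-e^{-\beta}+\varepsilon$.

The latter bound holds trivially for larger $\beta$. We may assume $k\ge N/\varepsilon$, since instances with bounded $k$ can be decided by enumeration.

Let $H$ be uniform on $[M]$. Detectors $1,\dots,t$ observe independent uniform points of $B_H$, and the others observe $\bot$. In the first case the covering sets are disjoint. Naming the one that contains the observed point gives $J^*\ge k/M$.

In the second case, fix policies and put $q_i(h)=\Pr\{\gamma_i(y_i)=h\mid H=h\}$ for $i\le t$. The sets $B_h\cap\gamma_i^{-1}(h)$ are disjoint, so any $\beta k$ of the numbers $q_i(h)$ sum to at most $k(1-e^{-\beta}+\varepsilon)$. For $0<x\le1$ it follows that
$$\sum_h(q_i(h)-x)_+\le k\sup_{\beta\ge0}\big(1-e^{-\beta}+\varepsilon-\beta x\big)=k(1-x+x\ln x+\varepsilon).$$
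Multiplying by $t(t-1)x^{t-2}$ and integrating over $[0,1]$ gives $\sum_hq_i(h)^t\le k(1/t+t\varepsilon)$. The detectors that observe $\bot$ name at most $N$ hypotheses. By the inequality of arithmetic and geometric means,
$$MJ(\gamma)\le N+\sum_h\prod_{i\le t}q_i(h)\le k\big(1/t+(t+1)\varepsilon\big).$$
Since $\varepsilon$ is arbitrary, this proves (a). ■

**Proof of (b):** Fix a small rational $\varepsilon>0$. Let $F(q)$ be the probability that at least $t$ of $N$ independent events with probabilities $q_1,\dots,q_N$ occur. This function is nondecreasing. Retaining each occurrence with probability $1-\varepsilon$ shows that $F((1-\varepsilon)q)\ge(1-\varepsilon)^tF(q)$.

Let $p_{\min}$ be the least positive value of $p_i(y_i|h)$. Let $Q$ consist of zero and the numbers $(1-\varepsilon)^j$, $j=0,1,\dots$, that are at least $(1-\varepsilon)p_{\min}$. With $q$ ranging over $Q^N$, solve the following linear program, which has polynomial size for fixed $N$:
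$$
\begin{array}{ll}
\text{maximize:}&\sum_{h,q}p(h)F(q)\lambda_{hq}\\[2pt]
\text{subject to:}&\sum_{y_i}p_i(y_i|h)\,x^{hq}_{iy_i}\ge q_i\lambda_{hq},\qquad0\le x^{hq}_{iy_i}\le\lambda_{hq}\\[2pt]
&\sum_q\lambda_{hq}\le1,\qquad\sum_{h,q}x^{hq}_{iy_i}\le1.
\end{array}\tag{11}
$$
Its value is at least $(1-\varepsilon)^tJ^*$. To see this, take optimal policies and, for each $h$, round their conditional probabilities of being correct down to a vector $q\in Q^N$. For this $q$, set $\lambda_{hq}=1$ and let $x^{hq}_{iy_i}$ indicate that $\gamma_i(y_i)=h$.

To round (11), generate *requests* of type $(h,q)$ by independent Poisson processes of rates $\lambda_{hq}$, up to time $\ln(1/\varepsilon)$. The expected number of requests is at most $M\ln(1/\varepsilon)$. A request of type $(h,q)$ contains each pair $(i,y_i)$ independently with probability $x^{hq}_{iy_i}/\lambda_{hq}$. Let $\gamma_i(y_i)$ be the hypothesis of the first request containing $(i,y_i)$, and let it be arbitrary if there is none.

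Fix $(h,y)$. Call a request *good* if its hypothesis is $h$ and it contains at least $t$ of the pairs $(i,y_i)$. Let $z=z(h,y)\le1$ be the rate of good requests. By conditional independence and the first constraint, $\sum_{h,y}p(h,y)z(h,y)$ is at least the value of (11).

Suppose that $z>0$. Mark each good request with the set $S$ of its first $t$ indices $i$ for which it contains $(i,y_i)$. Let $z_S$ be the rate of mark $S$, and put $r_i=\sum_{S\ni i}z_S$. Then $r_i\le z$ and $\sum_ir_i=tz$. Requests that contain $(i,y_i)$ but are not good have rate at most $1-r_i$.

Success occurs if the first good request has mark $S$ and no earlier request contains a pair $(i,y_i)$ with $i\in S$. Put $\rho_S=z+\sum_{i\in S}(1-r_i)\ge1$. By Jensen's inequality, the probability of success is at least
$$\sum_Sz_S\int_0^{\ln(1/\varepsilon)}e^{-\rho_S\tau}\,d\tau\;\ge\;(1-\varepsilon)\sum_S\frac{z_S}{\rho_S}\;\ge\;\frac{(1-\varepsilon)z}{t+z-\sum_ir_i^2/z}.$$
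Since $\sum_ir_i^2\ge t^2z^2/N$, the last denominator is at most $t+\max\{0,1-t^2/N\}$. Summing over $(h,y)$ with weights $p(h,y)$ and taking $\varepsilon$ small proves (b). ■

## 5 Numerical example

Consider the instance of Theorem 3 with $N=1000$ detectors and $t=2$. For sufficiently large $M$, the relaxation has value more than $0.00374$, while (3) shows that no policy achieves $0.00101$. The table gives the lower bound of Theorem 3 on the worst-case gap, rounded down.

| | $N=100$ | $N=1000$ | $N=10000$ |
|---|---|---|---|
| $t=2$ | 2.58 | 3.74 | 4.89 |
| $t=3$ | 2.78 | 4.32 | 5.85 |

For $t=1$, the gap is at most $e/(e-1)<1.59$ for every $N$.

## 6 Conclusions

We have examined how far the guarantee of Cogill and Lall can be improved for detection with a quorum. The dependence on the number of hypotheses can be removed. Assuming UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a loss of order $t+\ln N$ is necessary and sufficient for $t\ge2$ and large $N$. Under the same assumptions, the best ratio is asymptotic to $t/((t-1)\ln N)$ when $t=o(\ln N)$, and to $1/t$ when $t/\ln N\to\infty$. A linear relaxation attains both.

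Two limitations remain. When $t$ is comparable to $\ln N$, our bounds determine the leading constant only to within a factor of two. Also, the error terms in Theorems 4 and 5 decay very slowly, so Algorithm 1 would need different parameters for networks of practical size.
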